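# Limits to counting local extremes in mean, quantile and binary regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Taut string methods aim to find the local extremes of a regression function without inventing any. We ask how many extremes any procedure can report from $n=2^L$ observations if its count is a valid lower confidence bound. For Gaussian means with known variance, and for binary regression with true probabilities in $[1/4,3/4]$, we answer this at every signal, up to a factor $\log n$ in the count and a constant factor in the amplitude. The answer is an explicit variational functional, and in the Gaussian case the logarithmic gap to this functional cannot be removed. The procedures attaining it are valid for all signals but tuned to the given one. For chirps we find the optimal exponent in both models, and also for distribution-free quantile procedures applied to Gaussian data. For the Doppler signal with infinitely many extremes it is $2/5$, whereas a fixed tube of radius of order $\sqrt n$ gives at most $1/5$ and the Gaussian multiresolution region at most $1/3$. Distribution-free validity costs a power of $n$ exactly when the heights of successive oscillations decay with a smaller exponent than for the Doppler signal.

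## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent responses at the design points $i/n$, where $n=2^L\ge2$, and let $g\in\mathbb R^n$ contain the values of a regression function. We write $N(g)$ for the number of interior local extremes of $g$, that is, the number of sign changes among its nonzero increments. Small oscillations can never be excluded, so inference about $N(g)$ is one-sided (Donoho, 1988). We call a statistic $\hat N$ an *$\alpha$-honest count* if

$$\mathbb P\big(\hat N\le N(g)\big)\ \ge\ 1-\alpha$$

under every distribution in the model. We consider three models.

**Example I (means).** Here $Y\sim\mathcal N(g,\mathrm{Id})$ with arbitrary $g\in\mathbb R^n$.

**Example II (quantiles).** The $Y_i$ have arbitrary continuous and strictly increasing distribution functions, and $g_i$ is the $\beta$-quantile of $Y_i$ for a fixed $\beta\in(0,1)$.

**Example III (binary regression).** Here $Y_i\in\{0,1\}$ has mean $g_i\in(0,1)$.

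Dümbgen and Kovac (2009) extend the taut string method of Davies and Kovac (2001) to quantile, binary and Poisson regression. Their Theorem 3.2 shows that, for regular losses, no vector in the tube has fewer local extremes than their fit. Their simulations compare the methods by the number of extremes found. For the Doppler signal they list the true number as infinite, and at $n=8192$ the least squares, median and binary versions typically find 34, 19 and 11. We ask how fast such counts can grow if they are honest, and whether the three models differ in this respect.

The usual honest count is the smallest value of $N$ on a multiscale confidence region; see Dümbgen and Spokoiny (2001) and Davies, Kovac and Meise (2009). It finds extremes which are significant individually. For the nonzero coordinates of a Gaussian mean, it is known that pooling weak evidence does better (Cai, Jin and Low, 2007; Carpentier and Verzelen, 2019). Those papers treat classes of signals.

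We fix the signal instead, as Valiant and Valiant (2017) fix the distribution in identity testing, and our exponent $4/3$ is the counterpart of their $2/3$. Our tests for chirps are closest to those of Diakonikolas, Kane and Nikishkin (2015), who combine chi-squared tests at several resolutions to obtain worst-case rates for multimodal distributions. The main obstacle to a result at every signal is that monotone stretches can be arbitrarily complicated. We overcome it with a structure theorem for averages of vectors with few extremes.

Section 2 contains the results for arbitrary signals. Section 3 treats chirps and compares the optimal counts with taut strings. The proofs are collected in Section 4.

## 2. Arbitrary signals

### 2.1. Two functionals

Let $\|\cdot\|$ be the Euclidean norm. With $h$ running through the orthonormal Haar basis of $\mathbb R^n$, including the constant vector, put

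$$\|v\|_*:=\Big(\sum_h|\langle v,h\rangle|^{4/3}\Big)^{3/4}.$$

For $f\in\mathbb R^n$ define

$$\begin{aligned}
\Phi(f)&:=\min\big\{N(u)+\|v\|_*^2\ :\ \|f-u-v\|\le1\big\},\\
\Psi(f)&:=\min\big\{N(u)+\|v\|_*^2+\|y\|_1\ :\ \|f-u-v-y\|\le1\big\}.
\end{aligned}$$

The minima exist because $N$ is lower semicontinuous. We have $\Psi\le\Phi$, and $\Phi(tf)$ and $\Psi(tf)$ are nondecreasing in $t>0$.

To see where $\|v\|_*^2$ comes from, let $v$ have $K$ Haar coefficients of a small size $a$. Keep each with probability $p$ and multiply the survivors by $1/p$. This preserves the mean, and the added variance is hard to detect if $Ka^4/p^2$ is small. About $K^{3/2}a^2=\|v\|_*^2$ coefficients then survive. The term $\|y\|_1$ reflects a second device, available in Examples II and III: many small perturbations can be imitated exactly by a few large ones at random places.

### 2.2. The size of an honest count

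In Examples I and II let $f\in\mathbb R^n$ and $\mathbb P_f:=\mathcal N(f,\mathrm{Id})$. In Example III let $f\in[1/4,3/4]^n$, and let $\mathbb P_f$ be the binary model with means $f$. Put $\Lambda:=\Phi$ in Example I and $\Lambda:=\Psi$ in Examples II and III.

**Theorem 2.1** *There is a constant $C$, universal in Examples I and III and depending only on $\beta$ in Example II, such that the following holds for all such $f$ and all $\alpha\in(0,1)$.*

**(a)** *In all three examples, every $\alpha$-honest count satisfies*

$$\mathbb P_f\big(\hat N>C\delta^{-1}\Lambda(f/\delta)\big)\ \le\ \alpha+C\delta\qquad\text{for }0<\delta\le1/50.$$

**(b)** *In Examples I and III there is an $\alpha$-honest count, depending on $f$, with*

$$\mathbb P_f\Big(\hat N\ge\frac{\Lambda(\alpha f/C)}{C\log n}-1\Big)\ \ge\ 1-\alpha.$$

Part (a) limits every honest procedure, even one designed with knowledge of $f$. In particular it covers any choice of localized penalties which makes the taut string count honest. The count in part (b) comes from a separation argument, and we make no claim about its computing time. For Example II we prove a converse only for chirps.

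### 2.3. Averages of vectors with few extremes

For an index interval $I$ let $\varphi_I:=|I|^{-1/2}1_I$. If $I$ is dyadic, we call $a\in\mathbb R^n$ an *$I$-atom* if it vanishes outside $I$ and the neighbouring dyadic intervals of the same length, and if $(0,a_1,\dots,a_n,0)$ has total variation at most $2|I|^{-1/2}$. The $I$-atoms form a symmetric convex set. They satisfy $\|a\|_\infty\le|I|^{-1/2}$ and $\|a\|_1\le3|I|^{1/2}$. Unspecified sums over $I$ run through all dyadic intervals.

An average of vectors with $k$ extremes may have far more than $k$. The next result, on which part (b) rests, bounds the excess oscillation in terms of variances.

**Theorem 2.2** *Let $g$ be a random vector with finitely many values and $N(g)\le k$. Put $s_I^2:=\operatorname{Var}\langle g,\varphi_I\rangle$. Then*

$$\mathbb Eg\ =\ u+5\sum_I\sqrt{p_I}\,s_I\,a_I,$$

*where $N(u)\le4k+2$, each $a_I$ is an $I$-atom, $p_I\ge0$, and $\sum_Ip_I\le24(k+1)(L+1)$.*

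### 2.4. The logarithmic factor

In Example I both parts of Theorem 2.1 are sharp. Chirps attain the order in part (a); see Theorem 3.2 and its proof. The logarithm in part (b) is needed because nested bumps at many scales can share one maximum.

**Theorem 2.3** *Consider Example I with $n=32^r$ and $k=4^r$. For every $\delta>0$ there are signals $f=f^{(n)}$ such that each $\alpha$-honest count satisfies $\mathbb P_f(\hat N>2k)\le\alpha+\delta$, while for every fixed $t>0$ and all large $r$,*

$$\Phi(tf)\ \ge\ c\,k\log n\qquad\text{with }c=c(\delta,t)>0.$$

## 3. Chirps

Let $\kappa>1$ and $\gamma>0$. We call $F:(0,1]\to\mathbb R$ a *chirp of type $(\kappa,\gamma)$* if there are $A\ge1$ and points $1=z_1>z_2>\cdots\to0$ such that, possibly after replacing $F$ by $-F$, the following holds for all $j$:

**(C.1)** $A^{-1}j^{-\kappa}\le z_j-z_{j+1}\le Aj^{-\kappa}$.

**(C.2)** On $[z_{j+1},z_j]$ the function $(-1)^jF$ is nonnegative, unimodal and at most $Aj^{-\gamma}$. On the middle half of this interval it is at least $A^{-1}j^{-\gamma}$.

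For $a,b>0$ the function $x^a\sin(\pi x^{-b})$ has type $(1+1/b,a/b)$. By the Doppler signal we mean $\sqrt{x(1-x)}\sin(2\pi/x)$, which has type $(2,1/2)$. This is the test function of Donoho and Johnstone (1994) with its offset set to zero, so that it has infinitely many extremes.

From now on $f_i:=F(i/n)$. In Examples I and II the data have distribution $\mathcal N(f,\mathrm{Id})$. In Example III we assume $|F|\le1/4$ and take the means $1/2+f_i$. Constants may depend on $A,\kappa,\gamma$ and $\beta$.

### 3.1. Taut strings and the multiresolution criterion

**Lemma 3.1** *Consider Example I.*

**(a)** *The least squares taut string with constant tuning parameter $\lambda=c_0\sqrt n$, $c_0>0$, has $O_p(n^{1/(2\kappa+2\gamma)})$ local extremes.*

**(b)** *Fix $\tau>2$. The minimum of $N(g)$ subject to $|\langle Y-g,\varphi_I\rangle|\le\sqrt{\tau\log n}$ for all intervals $I$ is $O_p\big((n/\log n)^{1/(\kappa+2\gamma)}\big)$.*

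### 3.2. Optimal counts

Define

$$\omega_1:=\frac1{\kappa+\max(0,\,2\gamma-1/2)},\qquad \omega_2:=\frac1{\kappa+\max(\gamma,\,2\gamma-1/2)}.$$

**Theorem 3.2** **(a)** *Let $\omega=\omega_1$ in Example I and $\omega=\omega_2$ in Examples II and III. For each $\delta>0$ there is a $C$ such that every $\alpha$-honest count satisfies $\mathbb P(\hat N>Cn^\omega)\le\alpha+\delta$.*

**(b)** *In Example I, for each $\alpha$ there are $c>0$ and $\alpha$-honest counts, depending on $F$, with $\mathbb P(\hat N\ge cn^{\omega_1})\ge1-\alpha$ for large $n$.*

**(c)** *In Examples II and III, for each $p>0$ there are $c>0$ and $n^{-p}$-honest counts, depending on $F$, with $\mathbb P\big(\hat N\ge c(n/\log n)^{\omega_2}\big)\ge1-n^{-p}$ for large $n$.*

The table lists the exponents of $n$, ignoring logarithms.

| Count | Type $(\kappa,\gamma)$ | Doppler | $x^{1/4}\sin(\pi/x)$ |
|---|---|---|---|
| Fixed tube, at most | $1/(2\kappa+2\gamma)$ | $1/5$ | $2/9$ |
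| Multiresolution region, at most | $1/(\kappa+2\gamma)$ | $1/3$ | $2/5$ |
| Optimal, quantiles or binary data | $\omega_2$ | $2/5$ | $4/9$ |
| Optimal, Gaussian means | $\omega_1$ | $2/5$ | $1/2$ |

For every chirp, a distribution-free count beats the Gaussian multiresolution count by a power of $n$. Moreover, $\omega_2<\omega_1$ exactly when $\gamma<1/2$. The data are the same in Examples I and II, so the loss there is due entirely to distribution-free validity.

Within a parametric family the chirp need not be known.

**Corollary 3.3** *Let $F(x)=\theta x^a\sin(\pi x^{-b})$, with $(\theta,a,b)$ in a given compact box in $(0,\infty)^3$. In Example II there are $c>0$ and one sequence of $(1/n)$-honest counts such that $\mathbb P\big(\hat N\ge c(n/\log n)^{\omega_2}\big)\to1$ uniformly over the box.*

## 4. Proofs

Constants $c,C>0$ may change from line to line. We use the following elementary facts.

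- Changing one increment of $g$ raises $N(g)$ by at most 2. So changing one coordinate raises it by at most 4, and adding a multiple of a Haar vector by at most 6.
- Truncating the values of $g$ to an interval does not raise $N(g)$.
- There is a partition into $N(g)+1$ intervals on which $g$ is monotone. Conversely, any such partition into $r$ intervals gives $N(g)\le2r$.
- If intervals $P$ share no increment, then $\sum_PN(g|_P)\le N(g)$.

Suppose that a distribution is drawn at random from the model, that $G$ is its parameter vector, and that the resulting mixture is within total variation distance $\epsilon$ of $\mathbb P_f$. Then every $\alpha$-honest count satisfies

$$\mathbb P_f(\hat N>x)\ \le\ \alpha+\epsilon+\mathbb P(N(G)>x).\tag{1}$$

We bound $\epsilon$ by the chi-squared method (Ingster and Suslina, 2003). If $e'$ is an independent copy of a random vector $e$, the chi-squared divergence of the mixture of $\mathcal N(f+e,\mathrm{Id})$ from $\mathcal N(f,\mathrm{Id})$ equals $\mathbb E\exp\langle e,e'\rangle-1$.

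**Proof of Theorem 2.1(a).** Write $f=u+\delta(v+y+w)$ with $\|w\|\le1$ and

$$N(u)+V^2+\|y\|_1=\Lambda(f/\delta),\qquad V:=\|v\|_*,$$

where $y=0$ in Example I. Let $\theta_h:=\langle v,h\rangle$. If $V>0$, the coefficients with $|\theta_h|<V^{-2}$ have sum of squares at most $V^{-4/3}\sum_h|\theta_h|^{4/3}=1$. Move them from $v$ to $w$, so that $\|w\|\le2$.

For the remaining nonzero coefficients take independent Bernoulli variables $\xi_h$ with means $p_h:=\min(1,V^{2/3}|\theta_h|^{4/3})$. Put

$$X_h:=\delta\theta_h(\xi_h/p_h-1),\qquad e:=\sum_hX_hh,\qquad G:=u+\delta v+e.$$

Then $G-u$ has $\sum_h\xi_h$ nonzero Haar coefficients, so $\mathbb EN(G)\le N(u)+6V^2$.

If $p_h=1$, then $X_h=0$. Otherwise $|X_h|\le\delta V^{-2/3}|\theta_h|^{-1/3}\le\delta$ and $\operatorname{Var}X_h\le\delta^2V^{-2/3}|\theta_h|^{2/3}$. Hence $\sum_h(\operatorname{Var}X_h)^2\le\delta^4$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$,

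$$\mathbb E\exp\big(t\langle e,e'\rangle\big)\le\exp(t^2\delta^4)\qquad\text{for }0\le t\le64.\tag{2}$$

Let $f':=f-\delta w$ and $q:=f'+e=G+\delta y$. By (1) and Markov's inequality, it suffices to find a mixture within distance $C\delta$ of $\mathbb P_f$ whose parameter has at most $C\Lambda(f/\delta)$ extremes in expectation.

*Example I.* By (2) and $\|f-f'\|\le2\delta$, the mixture of $\mathcal N(q,\mathrm{Id})$ is within $C\delta$ of $\mathbb P_f$. Here $q=G$, so we are done.

*Example II.* We use the same mixture and decompose each $\mathcal N(q_i,1)$ further. Let $\zeta$ be the standard normal $\beta$-quantile. Let $P_i^s$ put mass $s$ below $G_i+\zeta$, with the same conditional distributions on both sides of this point as $\mathcal N(q_i,1)$. Then $\mathcal N(q_i,1)=P_i^{t_i}$ with $|t_i-\beta|\le\delta|y_i|$.

If $t_i\in[\beta/2,(1+\beta)/2]$, write $t_i=(1-\pi_i)\beta+\pi_is_i$ with $\pi_i\in[0,1]$ and $s_i$ an endpoint of this interval. Otherwise take $\pi_i=1$ and $s_i=t_i$. In both cases

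$$\mathcal N(q_i,1)=(1-\pi_i)P_i^\beta+\pi_iP_i^{s_i},\qquad \pi_i\le\frac{2\delta|y_i|}{\min(\beta,1-\beta)}.$$

Both components have positive densities. Choosing them independently for each $i$ leaves the mixture unchanged. The quantile vector then differs from $G+\zeta$ in at most $C\|y\|_1$ coordinates in expectation, as required.

*Example III.* Summing over the Haar levels gives $\|e\|_\infty\le4\delta$, so $f'$ and $q$ lie in $[1/8,7/8]^n$. Given $e$, take independent Bernoulli variables $B_i$ with means $1/2+4e_i$. The chi-squared divergence of their mixture from fair coin tossing is

$$\mathbb E\prod_i(1+64e_ie_i')-1\ \le\ \mathbb E\exp\big(64\langle e,e'\rangle\big)-1\ \le\ C\delta^4,$$

because all factors are positive. Keep $B_i$ with probability $1/4$, and otherwise replace it by an independent Bernoulli variable with mean $\frac43(f_i'-\frac18)$. This randomization does not depend on $e$. It produces the means $q_i$, and from fair coins it produces $f'_i$. So the mixture of $\mathbb P_q$ is within $C\delta$ of $\mathbb P_{f'}$, which is within $C\delta$ of $\mathbb P_f$ by Pinsker's inequality.

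Truncate $G$ to $[1/8,7/8]$, which preserves $|q_i-G_i|\le\delta|y_i|$. Independently for each $i$, replace $G_i$ by $1/16$ or $15/16$ with the probability that makes its conditional mean $q_i$. This probability is at most $16\delta|y_i|$. A mixture of Bernoulli distributions is Bernoulli, a fact also exploited by Barber (2020). Hence the resulting mixture is exactly that of $\mathbb P_q$, and the expected number of extremes is at most $6\Lambda(f/\delta)$. □

**Proof of Theorem 2.2.** *Step 1: a monotone reference.* Partition the indices from left to right into cells $P$, each as long as possible subject to $\mathbb P(g\text{ is monotone on }P)\ge1/2$. Any cell but the last violates this condition when extended by one index. The extended cells share no increment, so there are at most $2k+1$ cells.

On each cell, one of the two directions of monotonicity has probability at least $1/4$. We describe the construction when this direction is nondecreasing; otherwise we apply it to $-g$ on that cell. On $P$ define

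$$m:=\mathbb E\big(g\mid g\text{ is nondecreasing on }P\big).$$

Then $m$ is nondecreasing on $P$. For dyadic $I\subset P$, the Cauchy–Schwarz inequality gives $|\langle m-\mathbb Eg,\varphi_I\rangle|\le2s_I$, so

$$\mathbb E\langle g-m,\varphi_I\rangle^2\le5s_I^2.\tag{3}$$

*Step 2: truncation.* For each value of $g$, split the cells into a total of at most $3k+1$ intervals $J=\{s,\dots,t\}$ on which $g$ is monotone. For $i\in J$ put

$$U_i:=\begin{cases}\min(\max(g_i,m_s),m_t)&\text{if $g$ is nondecreasing on }J,\\ m_i&\text{otherwise.}\end{cases}$$

On $J$ the vector $U$ is nondecreasing with values in $[m_s,m_t]$. It is therefore nondecreasing on the whole cell, and so is $u:=\mathbb EU$. Thus $N(u)\le4k+2$.

The remainder $V:=g-U$ is monotone on each $J$, and $V_i$ lies between $0$ and $g_i-m_i$. Its support therefore splits into at most $6k+2$ intervals $J'$ on which $|V|$ is monotone, $V$ and $g-m$ have the same constant sign, and $|V|\le|g-m|$.

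*Step 3: atoms.* We use a geometric partition, as in Birgé's (1987) treatment of monotone densities. Let $J'=\{s,\dots,t\}$ with $|V|$ nonincreasing; the other case is its mirror image. Call a dyadic interval $W$ admissible if both $W$ and its left neighbour $W^-$ of the same length lie in $J'$. The maximal admissible intervals partition $J'\setminus\{s\}$.

There are at most three of each length $\ell$. Indeed, the parent of such a $W$ is not admissible, which forces $s+\ell\le\min W<s+3\ell$ or $t-\ell<\max W\le t$. Furthermore,

$$\max_W|V|\ \le\ \min_{W^-}|V|\ \le\ |W|^{-1/2}\,|\langle g-m,\varphi_{W^-}\rangle|.$$

So $V1_W$ is $|\langle g-m,\varphi_I\rangle|$ times an $I$-atom, with $I=W^-$. The same holds for $V1_{\{s\}}$ with $I=\{s\}$.

Call these intervals $I$ *used*. Each lies in a cell and is used at most twice, and at most $4(6k+2)$ of any length are used. Let $p_I$ be the probability that $I$ is used. The bound on $\sum_Ip_I$ follows. By convexity and (3), $\mathbb EV=\sum_Ic_Ia_I$ with $I$-atoms $a_I$ and

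$$c_I=2\,\mathbb E\big(1\{I\text{ is used}\}\,|\langle g-m,\varphi_I\rangle|\big)\ \le\ 2\sqrt{5p_I}\,s_I.$$

Scaling the atoms down gives the stated form. □

We also need a discrete version of a standard atomic estimate for Besov spaces (cf. Frazier and Jawerth, 1985).

**Lemma 4.1** *For any $I$-atoms $a_I$ and real numbers $c_I$, we have $\|\sum_Ic_Ia_I\|_*\le C(\sum_I|c_I|^{4/3})^{3/4}$.*

**Proof of Lemma 4.1.** Consider the block of the matrix $(|\langle a_I,h\rangle|)_{h,I}$ in which $|I|=\ell$ and $h$ has support of length $\ell'$. Treat the constant vector as an additional level with $\ell'=n$.

Let $\ell'\le\ell$ and $h$ be nonconstant. Then $|\langle a_I,h\rangle|$ is at most $\sqrt{\ell'}/2$ times the variation of $a_I$ on the support of $h$. So the column sums are at most $(\ell'/\ell)^{1/2}$. Each row has at most three nonzero entries, so the row sums are at most $3(\ell'/\ell)^{1/2}$.

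In the remaining blocks, the bounds on $\|a_I\|_1$ and $\|a_I\|_\infty$ give column sums at most $3(\ell/\ell')^{1/2}$ and row sums at most $3(\ell'/\ell)^{1/2}$.

By Schur's test, the norm of a matrix on $\ell^{4/3}$ is at most its largest column sum to the power $3/4$ times its largest row sum to the power $1/4$. Every block thus has norm at most $3\cdot2^{-|\log_2(\ell/\ell')|/4}$. Young's convolution inequality over the levels completes the proof. □

**Proof of Theorem 2.1(b).** Let $R:=108/\alpha$, and let $\|\cdot\|_F$ be the Frobenius norm. Let $\Pi$ be the identity on matrices in Example I, and let it set the diagonal to zero in Example III. For a parameter $g$ write $e:=g-f$.

*Step 1: two moments.* Let $g$ be a random parameter with finitely many values and $N(g)\le k$. We claim that, for a universal $C_1$,

$$\|\mathbb Ee\|\le R\ \text{ and }\ \|\mathbb E\Pi(ee^\top)\|_F\le R\quad\Longrightarrow\quad\Lambda(f/R)\le C_1(k+1)L.\tag{4}$$

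The matrix $M:=\Pi(\operatorname{Cov}g)$ satisfies $\|M\|_F\le2R^2$. The Gram matrix of the matrices $\varphi_I\varphi_I^\top$ has entries $|I|/|J|$ for $I\subset J$, and zero for disjoint intervals. Its block between two levels at distance $j$ has spectral norm $2^{-j/2}$. Its own norm is therefore at most $1+2\sum_{j\ge1}2^{-j/2}<6$, which gives

$$\sum_I(\varphi_I^\top M\varphi_I)^2\le6\|M\|_F^2.$$

In Example I we have $s_I^2=\varphi_I^\top M\varphi_I$. In Example III we must add $|I|^{-1}\sum_{i\in I}\operatorname{Var}g_i$. To bound this term, let $\{i,i^*\}$ be the dyadic pair containing $i$, and put $\nu_i:=\mathbb E|g_i-g_{i^*}|$. Since $|g_i-g_{i^*}|\le1$,

$$\operatorname{Var}g_i\ \le\ 2M_{ii^*}+\operatorname{Var}(g_i-g_{i^*})\ \le\ 2|M_{ii^*}|+\nu_i.$$

The total variation of $g$ is at most $k+1$, so $\sum_i\nu_i\le2(k+1)$. Also,

$$\sum_{|I|=\ell}\Big(\frac1\ell\sum_{i\in I}|M_{ii^*}|\Big)^2\le\frac{\|M\|_F^2}{\ell}.$$

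Write $\nu(I):=\sum_{i\in I}\nu_i$, with $\nu:=0$ in Example I. In both examples we have obtained

$$s_I^2\le t_I+\nu(I)/|I|,\qquad t_I\ge0,\qquad\sum_It_I^2\le CR^4.$$

Split the coefficients in Theorem 2.2 according to $s_I\le\sqrt{t_I}+\sqrt{\nu(I)/|I|}$. This gives $\mathbb Eg=u+v+y$. By Lemma 4.1 and Hölder's inequality,

$$\|v\|_*^2\le C\Big(\sum_I(p_It_I)^{2/3}\Big)^{3/2}\le C\Big(\sum_Ip_I\Big)\Big(\sum_It_I^2\Big)^{1/2}\le C(k+1)LR^2.$$

By the Cauchy–Schwarz inequality,

$$\|y\|_1\le15\sum_I\sqrt{p_I\,\nu(I)}\le C(k+1)L,$$

and $y=0$ in Example I. Dividing $f=u+v+y-\mathbb Ee$ by $R$ proves (4).

*Step 2: separation.* We separate lifted parameters, in the spirit of Juditsky and Nemirovski (2016). Let $k+1$ be the largest integer strictly below $\Lambda(f/R)/(C_1L)$. If $k<0$, take $\hat N=0$.

Otherwise (4) shows that the closed convex hull of the points $(e,\Pi(ee^\top))$ with $N(g)\le k$ has distance at least $R$ from the origin. Normalize its nearest point to obtain $(\psi,B)$. Then $\|\psi\|^2+\|B\|_F^2=1$, the matrix $B=\Pi B$ is symmetric, and

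$$\langle\psi,e\rangle+e^\top Be\ \ge\ R\qquad\text{whenever }N(g)\le k.$$

With $Z:=Y-f$ define

$$T:=\langle\psi,Z\rangle+Z^\top BZ-\operatorname{tr}B,\qquad\hat N:=(k+1)\,1\{T\le R/2,\ \|BZ\|\le\sqrt R\}.$$

Under a parameter $g$, with $\varepsilon:=Y-g$,

$$T=\langle\psi,e\rangle+e^\top Be+\langle\psi+2Be,\varepsilon\rangle+(\varepsilon^\top B\varepsilon-\operatorname{tr}B).$$

The last two terms are centred and uncorrelated, with variances at most $\|\psi+2Be\|^2$ and $2$. In Example III this uses the zero diagonal of $B$. Moreover, $\mathbb E\|B\varepsilon\|^2\le1$.

At $g=f$ we get $\mathbb P_f(\hat N=0)\le12/R^2+1/R\le\alpha$. For honesty we only need to consider $N(g)\le k$. If $\|Be\|\ge2\sqrt R$, then $\mathbb P(\hat N>0)\le\mathbb P(\|B\varepsilon\|\ge\sqrt R)\le1/R$. Otherwise $\operatorname{Var}T\le27R$, and Chebyshev's inequality gives $\mathbb P(\hat N>0)\le108/R=\alpha$. □

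**Proof of Theorem 2.3.** Generation 0 consists of the $k$ dyadic intervals of length $8^r$. For $1\le j\le r$, generation $j$ consists of the second and sixth eighths of the intervals of generation $j-1$. Put $b_j:=\epsilon\,(2^j/(kr))^{1/4}$, with $\epsilon>0$ small.

Independently in each interval of generation 0, choose a uniformly random chain of descendants $I_1\supset\dots\supset I_r$, and let $g=\sum_jb_j\varphi_{I_j}$ there. Then $N(g)\le2k$. Define $f:=\mathbb Eg$.

Restrict $g$ and an independent copy $g'$ to one interval of generation 0, and let $D$ be the number of intervals their chains share. Then $\mathbb P(D=j)\le2^{-j}$ and

$$\langle g,g'\rangle=\sum_{\min(j,j')\le D}b_jb_{j'}8^{-|j-j'|/2}\ \le\ Cb_D^2\ \le\ C\epsilon^2,$$

where $b_0:=0$. The distribution of $D$ given $g$ does not depend on $g$. Hence $\langle g-f,g'-f\rangle=\langle g,g'\rangle-\mathbb E\langle g,g'\rangle$, and this variable has variance at most $C\sum_j2^{-j}b_j^4=C\epsilon^4/k$. For small $\epsilon$, the chi-squared divergence of the whole mixture from $\mathbb P_f$ is thus at most $(1+C\epsilon^4/k)^k-1$. Now (1) gives the first assertion.

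For the second, let $tf=u+v+w$ with $\|w\|\le1$. We may assume $N(u)\le kr$. Fix $j\ge r/2$ and put $\theta_j:=2^{-j}b_j$. Each of the $k2^j$ intervals $I$ of generation $j$ is the second quarter of a dyadic interval $H$, and these $H$ are disjoint. On $H\setminus I$ the vector $f$ is constant, and its mean on $I$ exceeds that constant by at least $\theta_j|I|^{-1/2}$.

Consequently the Haar coefficients of $f$ for $H$ and for the left half of $H$ have opposite signs and moduli at least $\theta_j/2$. If $u$ is monotone on $H$, its two coefficients cannot have opposite signs. So for all but $kr$ intervals $H$, one of the two coefficients of $v+w$ has modulus at least $t\theta_j/2$.

At most $16/(t\theta_j)^2$ coefficients of $w$ exceed $t\theta_j/4$ in modulus. Both this number and $kr$ are $o(k2^j)$, uniformly in $j\ge r/2$, because $k2^j\theta_j^2\ge\epsilon^2(2^r/r)^{1/2}$. Different $j$ involve different Haar levels. For large $r$, therefore,

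$$\|v\|_*^{4/3}\ \ge\ \sum_{r/2\le j\le r}k2^{j-1}(t\theta_j/4)^{4/3}\ \ge\ c\,(kr)^{2/3}.\qquad\Box$$

For the results on chirps, let $B_j:=\{i:z_{j+1}<i/n\le z_j\}$ and $J:=n^{1/\kappa}$. By (C.1), $|B_j|\le Cnj^{-\kappa}$ for $j\le J$, and $\sum_{j>J}|B_j|\le CJ$. For an integer $1\le K\le J$ let $f^K$ equal $f$ on $\bigcup_{j>K}B_j$ and zero elsewhere. Then $N(f-f^K)\le CK$, and for $q\in\{1,2\}$,

$$\|f^K\|_q^q\ \le\ C\big(nK^{1-\kappa-q\gamma}+J^{1-q\gamma}\big)\ \le\ CnK^{1-\kappa-q\gamma}.\tag{5}$$

**Proof of Lemma 3.1.** Given $s>0$, split $\bigcup_{j>K}B_j$ greedily into at most $1+2\|f^K\|_q^q/s$ intervals, each of which is a singleton or has $\sum_i|f_i|^q\le s$. Replace $f$ by its mean on each of them to obtain $\tilde f$. By (5),

$$N(\tilde f)\le C\big(K+nK^{1-\kappa-q\gamma}/s\big).$$

For (a) take $q=1$, $s=\lambda/4$ and $K=\lfloor n^{1/(2\kappa+2\gamma)}\rfloor$. Then $N(\tilde f)=O(K)$, and the partial sums of $f-\tilde f$ are bounded by $\lambda/2$. Add to $\tilde f$ the means of the noise over $M$ equal blocks, which adds at most $2M$ extremes. By Donsker's theorem, the partial sums of the remaining noise are bounded by $\lambda/2$ with limiting probability arbitrarily close to one if $M$ is a large power of two. The residuals sum to zero, so the resulting vector then lies in the tube. By Theorem 3.2 of Dümbgen and Kovac (2009), the taut string has no more extremes than this vector.

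For (b) take $q=2$, $K=\lfloor(n/\log n)^{1/(\kappa+2\gamma)}\rfloor$ and $s=c\log n$ with $\sqrt{2c}<\sqrt\tau-\sqrt2$. Again $N(\tilde f)=O(K)$. Any interval $I$ cuts at most two cells, so $|\langle f-\tilde f,\varphi_I\rangle|\le\sqrt{2s}$. Finally, $\max_I|\langle Y-f,\varphi_I\rangle|\le(1+o_p(1))\sqrt{2\log n}$ (Dümbgen and Spokoiny, 2001). Hence $\tilde f$ satisfies the constraints with probability tending to one. □

**Proof of Theorem 3.2.** *(a)* If $\gamma\le1/4$, then $\Phi(f/\delta)\le N(f)\le CJ=Cn^{\omega_1}$.

Let $\gamma>1/4$. For each nonempty $B_j$ choose a dyadic $I$ meeting it with $|B_j|\le|I|<2|B_j|$. By (C.2), $f1_{B_j}$ is $Aj^{-\gamma}|I|^{1/2}$ times an $I$-atom. No $I$ is chosen more than five times. Since $\kappa+2\gamma>3/2$, Lemma 4.1 gives

$$\|f^K\|_*^{4/3}\le C\sum_{j>K}\big(|B_j|j^{-2\gamma}\big)^{2/3}\le C\big(n^{2/3}K^{1-2(\kappa+2\gamma)/3}+J^{1-4\gamma/3}\big).$$

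The second term is at most the first, so $\|f^K\|_*^2\le CnK^{3/2-\kappa-2\gamma}$. Taking $K=\lfloor n^{\omega_1}\rfloor$ yields $\Phi(f/\delta)\le C\delta^{-2}n^{\omega_1}$.

For any $\gamma$, (5) with $q=1$ and $K=\lfloor n^{1/(\kappa+\gamma)}\rfloor$ yields $\Psi(f/\delta)\le C\delta^{-1}n^{1/(\kappa+\gamma)}$. Now $\Psi\le\Phi$, adding a constant vector does not change $\Psi$, and $\omega_2=\min(\omega_1,1/(\kappa+\gamma))$. The assertion follows from Theorem 2.1(a).

*Preparation for (b) and (c).* Let $30\le K\le c_0J$ with $c_0$ small, and put $\eta:=K^{-\gamma}$. For $K<j\le2K$ choose an interval $W_j$ of $m$ indices whose design points lie in the middle half of $[z_{j+1},z_j]$. Here $m$ is a power of two with $m\asymp nK^{-\kappa}$. We may assume that $(-1)^jf_i\asymp\eta$ on $W_j$.

Fix a level $z$. Call $j$ *missed* by $g$ if $(-1)^j(g_i-z)\le0$ throughout $W_j$. If three consecutive $j$ are not missed, then $g$ is not monotone on the interval spanned by their sets $W_j$. Considering $\lfloor K/3\rfloor$ disjoint triples shows that

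$$N(g)\le K/10\quad\Longrightarrow\quad\text{at least $K/5$ indices $j$ are missed.}\tag{6}$$

Our counts equal $\lfloor K/10\rfloor+1$ if a test is passed and zero otherwise. So honesty needs checking only when $N(g)\le K/10$.

*(b)* Take $z=0$, $K=\lfloor\epsilon n^{\omega_1}\rfloor$ and $T:=\sum_j(\langle Y-f,\varphi_{W_j}\rangle^2-1)$. Under $g$, this has mean $\Delta:=\sum_j\langle g-f,\varphi_{W_j}\rangle^2$ and variance $2K+4\Delta$. At $g=f$ we have $\Delta=0$. If $N(g)\le K/10$, then (6) gives $\Delta\ge\Delta_0:=c_1Km\eta^2$.

The ratio $\Delta_0/\sqrt K\asymp nK^{1/2-\kappa-2\gamma}$ is as large as we wish when $\epsilon$ is small. By Chebyshev's inequality, the test $T\le\Delta_0/2$ then has both error probabilities at most $\alpha$.

*(c)* In Example II let $z$ be the standard normal $\beta$-quantile and $S_i:=1\{Y_i>z\}-(1-\beta)$. In Example III let $z=1/2$ and $S_i:=Y_i-1/2$. In both cases $d_i:=\mathbb ES_i$ has the sign of $g_i-z$. Let $\mu$ be the value of $d$ at the chirp, so that $(-1)^j\mu_i\asymp\eta$ on $W_j$. Put $e:=d-\mu$ and note that $|e_i|\le1$. From now on $d$, $\mu$ and $e$ are restricted to $W:=\bigcup_jW_j$.

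Choose $K=\lfloor(n/(C_*\log n))^{\omega_2}\rfloor$, with $C_*$ large. By the definition of $\omega_2$,

$$D:=m\eta\ge cC_*\log n\qquad\text{and}\qquad X:=\sqrt K\,m\eta^2\ge cC_*\log n.\tag{7}$$

For $\ell=1,2,4,\dots,m$, let $\mathcal J_\ell$ be the partition of the sets $W_j$ into intervals of length $\ell$. With $e(I):=\sum_{i\in I}e_i$ define

$$U_\ell:=\sum_{I\in\mathcal J_\ell}\ \sum_{i,i'\in I,\ i\ne i'}(S_i-\mu_i)(S_{i'}-\mu_{i'}),\qquad Q_\ell:=\sum_{I\in\mathcal J_\ell}e(I)^2,\qquad Q:=\max_\ell Q_\ell.$$

Then $\mathbb EU_\ell=Q_\ell-Q_1$. Suppose that $N(g)\le K/10$. By (6), $Q\ge Q_m\ge c_1KD^2$. We must show that the term $Q_1$ cannot cancel this.

Each monotone stretch of $g$ splits into at most two intervals on which $d$ is nonnegative or nonpositive throughout. Hence $W$ splits into at most $2K$ such intervals, each inside one $W_j$. Each of them is a disjoint union of members of the partitions $\mathcal J_\ell$, with at most two for each $\ell$. Applying the Cauchy–Schwarz inequality at each length gives $\|d\|_1\le(L+1)\sqrt{4KQ}+\|\mu\|_1$. Since $\|\mu\|_1\le CKD$ and $Q\ge c_1KD^2$,

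$$Q_1\ \le\ \|e\|_1\ \le\ (L+1)\sqrt{4KQ}+2\|\mu\|_1\ \le\ CLQ/D.$$

By (7) this is at most $Q/2$ for large $C_*$. Thus $\mathbb EU_\ell\ge Q/2$ for some $\ell$.

We use the test $\max_\ell U_\ell\le c_1KD^2/4$. With $\varepsilon:=S-d$,

$$U_\ell-\mathbb EU_\ell=2\sum_{I\in\mathcal J_\ell}\sum_{i\in I}(e(I)-e_i)\varepsilon_i+\varepsilon^\top B\varepsilon,$$

where $B$ has zero diagonal, spectral norm $\|B\|\le m$ and $\|B\|_F^2\le Km^2$. The squares of the numbers $e(I)-e_i$ sum to $(\ell-2)Q_\ell+Q_1\le mQ$. We apply Hoeffding's inequality to the linear term. For the quadratic term we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013): for independent centred $\varepsilon_i\in[-1,1]$ and $B$ with zero diagonal,

$$\mathbb P(|\varepsilon^\top B\varepsilon|\ge t)\le2\exp\big(-c\min(t^2/\|B\|_F^2,\ t/\|B\|)\big).$$

Note that $KD^2=\sqrt K\,mX$. If $N(g)\le K/10$, passing the test requires a deviation of at least $Q/4$ at the length $\ell$ found above. This has probability at most

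$$4\exp\big(-c\min(Q/m,\ Q^2/(Km^2))\big)\ \le\ 4\exp(-cX).$$

At the chirp we have $e=0$, and the test fails with probability at most $2(L+1)\exp(-cX)$. By (7) both bounds are below $n^{-p}$ if $C_*$ is large. □

**Proof of Corollary 3.3.** The constant $A$ can be chosen uniformly over the box, and so can all constants in the proof of Theorem 3.2(c). The vector $f$ is a Lipschitz function of $(\theta,a,b)$, with a constant polynomial in $n$. So for some fixed $p$ there is a net of at most $n^{p-1}$ parameters which approximates every parameter, together with its vector $f$, to within $1/n$.

Take the maximum of the $n^{-p}$-honest counts for the points of this net. It is $(1/n)$-honest by the union bound. Passing to the approximating net point changes the distribution of the data by $O(1/n)$ in total variation, and changes $(n/\log n)^{\omega_2}$ by a bounded factor. □

## References

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Stat.* **14**.

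Birgé, L. (1987). On the risk of histograms for estimating decreasing densities. *Ann. Statist.* **15**.

Cai, T. T., Jin, J. and Low, M. G. (2007). Estimation and confidence sets for sparse normal mixtures. *Ann. Statist.* **35**.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* **47**. arXiv:1703.00167.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29**.

Davies, P. L., Kovac, A. and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. *Ann. Statist.* **37**. arXiv:0711.0690.

Diakonikolas, I., Kane, D. M. and Nikishkin, V. (2015). Testing identity of structured distributions. *Proc. SODA*. arXiv:1410.2266.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16**.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**.

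Dümbgen, L. and Kovac, A. (2009). Extensions of smoothing via taut strings. *Electron. J. Stat.* **3**. arXiv:0803.2931.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**.

Frazier, M. and Jawerth, B. (1985). Decomposition of Besov spaces. *Indiana Univ. Math. J.* **34**.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Juditsky, A. and Nemirovski, A. (2016). Hypothesis testing via affine detectors. *Electron. J. Stat.* **10**.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**.

Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.* **46**.
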